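# Universally Optimal Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many linear measurements are needed to reconstruct a signal to a given accuracy, given what we know about it? We answer this question for randomized, noise-free measurements in two general settings.

For *every* compact convex class of signals, and for every unit ball of a $q$-norm, Gaussian measurements are optimal. If any scheme with $m$ measurements has error $r$ on the class, then $O_\epsilon(m)$ Gaussian measurements give error $(1+\epsilon)r$. Up to constants, the optimal error is determined by the local metric entropy of the class. For convex classes the comparison holds separately at each signal.

For *every* prescribed decay of the best $k$-term errors $\sigma_k$, we find the optimal error in closed form. It is $\min_{k\le M}(en/M)^{k/M}\sigma_k$, up to a factor $1+\epsilon$, where $M$ is proportional to the number of measurements. One polynomial time algorithm attains this bound without being told the decay.

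## 1 Introduction

Fix an orthonormal dictionary $\Psi$ for $\mathbb R^n$, and identify a signal with its vector $x$ of coefficients under $\Psi$. Taking $m$ linear measurements of the signal amounts to observing $Tx$ for an $m\times n$ matrix $T$. Write $\sigma_k(x)$ for the Euclidean distance from $x$ to the nearest vector with at most $k$ non-zero entries. Compressed Sensing [1, 7] began with the discovery that $O(k\log(n/k))$ measurements suffice to approximate $x$ when $\sigma_k(x)$ is small.

Cormode and Muthukrishnan [5] distinguished two ways to judge such a result.

- *Class-optimal.* The error is compared with the worst case over a class of signals, such as those with power-law decay.
- *Instance-optimal.* The error is compared with $\sigma_k(x)$ for the signal actually measured.

They argued for the second, and asked for the tightest bounds relating accuracy to the number of measurements.

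Much is now known about both notions, but each leaves a basic question open. Class-optimal bounds have been proved one class at a time, and the classical lower bounds assume that one matrix must serve all signals. This leaves room for a randomized matrix, tailored to the class and read with unlimited precision, to beat random projections by a large factor. Instance-optimal bounds refer to a single $k$ chosen in advance, and they need not describe the best accuracy possible for the signal. For example, if $\sigma_k(x)=2^{-k}$ and $m$ is much larger than $\log n$, they promise error $2^{-\Theta(m/\log(n/m))}$, whereas $2^{-\Theta(m)}$ is possible.

In this paper we compare a scheme directly with every other scheme, including those designed with advance knowledge of the class or of how compressible the signal is. We show that this knowledge saves at most a constant factor in the number of measurements.

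## 2 The Problem

A *scheme* with $m\ge1$ measurements is a random pair $(T,D)$, where $T$ is a real $m\times n$ matrix and $D:\mathbb R^m\to\mathbb R^n$ is a measurable decoder. It *achieves error $r$ on $K\subseteq\mathbb R^n$ with probability $\phi$* if
$$\Pr[\|D(Tx)-x\|\le r]\ge\phi\qquad\text{for every }x\in K .$$
When $\phi$ is not mentioned it is $1/2$. Let $\mathrm{opt}_m(K)$ be the infimum of the errors that can be achieved on $K$. This is the probabilistic failure model of [5]. All measurements are chosen before any is observed. Competing schemes may use unlimited precision, randomness and time.

We consider two families of classes.

- *$q$-convex classes.* For $0<q\le1$, a compact set $K$ is $q$-convex if $\alpha x+\beta y\in K$ whenever $x,y\in K$, $\alpha,\beta\ge0$ and $\alpha^q+\beta^q=1$. The case $q=1$ is ordinary convexity. Other examples are the unit balls of $\ell_q$ and of the Schatten $q$-norm. No symmetry or sparsity is assumed.
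- *Compressibility classes.* For a non-increasing, non-negative sequence $s=(s_k)$, let $K_s=\{x:\sigma_k(x)\le s_k\text{ for all }k\ge0\}$. Taking $s=\sigma(x)$ gives all signals that are at least as compressible as $x$.

Our main results are as follows.

- On every $q$-convex class, $O_q(\epsilon^{-2}\log(2/\epsilon)\,m)$ Gaussian measurements come within a factor $1+\epsilon$ of $\mathrm{opt}_m(K)$. For convex classes, they match at each $x$ any scheme that only has to work near $x$ (Theorem 1). If a constant factor in the error is allowed, then $(1+O(\epsilon))m$ measurements match any scheme with failure probability $\epsilon$ (Theorem 2). The optimal error is characterized by local entropy (Corollary 1). No constant depends on $n$, or on $K$ except through $q$.
- For $1\le M\le n$ define
$$\Phi_M(s)=\min_{0\le k\le M}\,(en/M)^{k/M}s_k .$$
One polynomial time scheme with $O_\epsilon(M)$ measurements has error $(1+\epsilon)\Phi_M(\sigma(x))$ on each signal $x$. For every $s$, no scheme with $c_\epsilon M$ measurements has error below $(1-\epsilon)\Phi_M(s)$ on $K_s$ (Theorem 3). Thus one instance guarantee is class-optimal for all compressibility classes at once.

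| Ref. | Signals | Result | Scope of the lower bound |
|---|---|---|---|
| [1, 7, 10] | $\ell_p$ balls, $p\le1$ | error $\Theta((\log(n/m)/m)^{1/p-1/2})$ | one matrix for all signals |
| [6, 11, 20] | error $O(\sigma_k)$, one $k$ | $m=\Theta(k\log(n/k))$ | randomized |
| [22] | error $C\sigma_k$, one $k$ and $C$ | $m$ within a factor $\log^*k$ | randomized |
| [18] | $\ell_1$ ball, constant error | $m=\Omega(\sqrt{\log n})$ | randomized |
| [16] | any prior | covering number bounds | noisy measurements |
| Here | every $q$-convex class | Gaussian matrices are optimal | randomized, noise-free |
| Here | every $K_s$, by one algorithm | error $(1\pm\epsilon)\Phi_{\Theta(m)}(s)$ | randomized, noise-free |

*Table 1: Earlier results and ours.*

Upper bounds for Gaussian measurements in terms of entropy are well known [14, 16, 17], and our Lemma 4 is an argument of that kind. Local entropy also governs minimax rates in statistics [19, 21]. The main point here is the converse. For deterministic schemes, Carl's inequality [2] bounds the error from below by entropy. That bound is not attained in general, and in the deterministic model Gaussian matrices can be far from optimal even on ellipsoids [13]. For randomized schemes, Heinrich [12] gives general lower bounds through Gaussian measures, which leave logarithmic gaps for $\ell_p$ balls. The closest general result is that of Jalal, Karmalkar, Dimakis and Price [16]. Their lower bound needs noise in the measurements and vanishes as the noise tends to zero.

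Our lower bounds superimpose signals at geometrically decreasing scales. This idea is due to Do Ba, Indyk, Price and Woodruff [6], who combined it with rounding and communication complexity for sparse vectors. We continue the superposition indefinitely, which removes both the rounding and the dependence on $n$. The resulting Lemma 1 is also a consequence of the dimension formula for self-similar measures [8]; we give a short direct proof. Compressibility classes may not have room for infinitely many scales. There we stop the superposition using a leave-one-out bound on leverage scores, as in [4].

On the algorithmic side, instance optimality in probability was developed in [3, 5], and very fast algorithms are known for one $k$ [9, 11, 20]. Price and Woodruff [22] treat large approximation factors, with a matrix that depends on $k$ and on the factor. Our algorithm has to serve all $k$ with the same rows. It starts from the hashing and bit tests of [5], adds many tests into a single measurement, and separates them again by solving a small subset sum problem.

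**Conventions.** Norms are Euclidean, logarithms are natural, and $B(x,r)$ is a closed ball. A set is *$t$-separated* if its pairwise distances exceed $t$. Running times count arithmetic operations. A *Gaussian matrix* $G$ with $m$ rows has independent $N(0,1/m)$ entries. For a unit vector $z$ and $0<\epsilon\le1$ we have the standard bounds
$$\Pr[\|Gz\|\le t]\le(2t)^m,\quad \Pr[\|Gz\|>2]\le e^{-m/2},\quad \Pr\big[\,|\|Gz\|-1|>\epsilon\big]\le2e^{-\epsilon^2m/8}.\tag{1}$$
We use Fano's inequality in the following form. If every ball of radius $r$ has probability at most $\gamma<1$ under the law of $P$, and $\hat P$ is a function of $Y$, then
$$\Pr[\|\hat P-P\|\le r]\le\frac{I(P;Y)+\log2}{\log(1/\gamma)}.\tag{2}$$

## 3 Convex Classes

### 3.1 What the Measurements Can Reveal

One real measurement can identify any member of a finite set, so counting alone gives no lower bound. However, a convex class also contains mixtures of its members, and the smaller terms of a mixture hide the largest one.

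**Lemma 1** (Superposition)**.** *Let $P_0,P_1,\ldots$ be independent copies of a finitely supported random vector, let $0<\delta<1$, and put $X=\sum_{j\ge0}\delta^jP_j$. For every matrix $T$ with $m$ rows, $I(P_0;TX)\le m\log(1/\delta)$.*

*Proof.* Put $Y=TX$. Then $Y=TP_0+\delta Y'$, where $Y'$ is a copy of $Y$ independent of $P_0$. Let $Z$ be an independent standard normal vector in $\mathbb R^m$, and define
$$f(t)=I(Y;Y+tZ),\qquad g(t)=I(P_0;Y+tZ).$$
The chain rule applied to $(P_0,Y')$ gives $f(t)=g(t)+f(t/\delta)$. Summing this identity and using the capacity bound for the Gaussian channel,
$$\sum_{j=1}^Jg(\delta^j)\le f(\delta^J)\le\frac m2\log\Big(1+\frac{\mathsf E\|Y\|^2}{m\delta^{2J}}\Big)\le Jm\log(1/\delta)+O(1),$$
where the last term does not depend on $J$. Mutual information is lower semicontinuous under weak convergence, so $\liminf_{t\to0}g(t)\ge I(P_0;Y)$. Divide by $J$ and let $J\to\infty$. □

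**Lemma 2** (Heavy ball)**.** *Suppose a scheme with $m$ measurements achieves error $r$ with probability $\phi$ on a $q$-convex class $K$. Let $0<\delta<1$ and $\alpha=(1-\delta^q)^{1/q}$. Then every finitely supported probability measure on $K\cap B(x_0,R)$ gives mass at least $(\delta^m/2)^{1/\phi}$ to some ball of radius*
$$r'=\frac r\alpha+\frac{\delta R}{1-\delta}.$$

*Proof.* Draw the $P_j$ from the measure and form $X$ as in Lemma 1. Since $\alpha^q+\delta^q=1$, induction shows that $\alpha\sum_{j<J}\delta^jP_j+\delta^JP_J\in K$ for every $J$. Hence $\alpha X\in K$.

By averaging, fix $(T,D)$ so that $\|D(\alpha TX)-\alpha X\|\le r$ with probability at least $\phi$ over $X$. On this event,
$$\hat P=\frac{D(\alpha TX)}\alpha-\frac{\delta x_0}{1-\delta}$$
is within $r'$ of $P_0$. If $\gamma$ is the largest mass of a ball of radius $r'$, then (2) and Lemma 1 give $\phi\log(1/\gamma)\le m\log(1/\delta)+\log2$. □

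Fix $\delta_0=\delta_0(q)\le1/8$ such that $(1-\delta_0^q)^{1/q}\ge1/2$.

**Lemma 3** (Local packing)**.** *Under the hypothesis of Lemma 2, let $b\ge2$, $x\in K$ and $t\ge8r$. Every $t$-separated subset of $K\cap B(x,bt)$ has at most $(2(b/\delta_0)^m)^{1/\phi}$ points.*

*Proof.* Apply Lemma 2 to the uniform measure on the subset, with $R=bt$ and $\delta=\delta_0/b$. Then $r'\le2r+t/4\le t/2$, so a ball of radius $r'$ contains at most one of the points. □

### 3.2 Reconstruction from Gaussian Measurements

Given a compact set $K$ and parameters $b\ge2$ and $N>0$, call $x\in K$ *$r$-simple* if, for every $t\ge r$, each $t$-separated subset of $K\cap B(x,bt)$ has at most $e^N$ points.

**Decoding Procedure.** For each integer $j$, fix a maximal $b^j$-separated subset $Q_j$ of the $b^j$-simple points. Fix also a tolerance $A\ge1$. Given $y=Gx$, say that $z\in Q_j$ *passes at level $j$* if $\|Gz-y\|\le Ab^j$. Some point passes at every sufficiently high level. Output a point that passes at the lowest possible level. If there is no lowest level, output a limit of points that pass at levels tending to $-\infty$.

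**Lemma 4** (Coarse reconstruction)**.** *Let $G$ be Gaussian with $m'$ rows, let $i_0\ge1$ be an integer, and let $x$ be $r$-simple with $r>0$. The output is within $b^{i_0}r$ of $x$, except with probability at most*
$$\Pr[\|Gu\|>A]+\sum_{i\ge i_0}(i-i_0+1)\,e^{N(i+1)}(2Ab^{1-i})^{m'},\tag{3}$$
*where $u$ is any unit vector.*

*Proof.* We first show that a ball of radius $b^{j+i}$, $i\ge0$, contains at most $e^{N(i+1)}$ points of $Q_j$. Let $F_0$ be the set of these points, and let $F_l$ be a maximal $b^{j+l}$-separated subset of $F_{l-1}$. Every point of $F_{l-1}$ is within $b^{j+l}$ of a point of $F_l$, and that point is $b^j$-simple. So $|F_{l-1}|\le e^N|F_l|$. Since $|F_{i+1}|\le1$, the claim follows.

Choose $j_0$ with $r\le b^{j_0}<br$. Some point of $Q_{j_0}$ is within $b^{j_0}$ of $x$. It passes, except with probability at most the first term of (3).

It remains to exclude passing points at levels $j\le j_0$ that are farther than $b^{j_0+i_0-1}$ from $x$. Such a point has $b^{l-1}<\|z-x\|\le b^l$ for some $l\ge j_0+i_0$. Put $i=l-j$. For given $(j,l)$ there are at most $e^{N(i+1)}$ such points, and by (1) each passes with probability at most $(2Ab^{1-i})^{m'}$. Each $i\ge i_0$ arises from $i-i_0+1$ pairs $(j,l)$. □

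In particular, take $b=A=2$, $i_0=4$ and an integer $N\ge1$. Then (3) shows that
$$20N\text{ Gaussian measurements give error at most }16r,\text{ except with probability }e^{-2N}.\tag{4}$$

Combining these lemmas gives our first main theorem.

**Theorem 1.** *Let $K\subset\mathbb R^n$ be $q$-convex, $m\ge1$ and $0<\epsilon\le1$. There is a decoder for $O_q(\epsilon^{-2}\log(2/\epsilon)\,m)$ Gaussian measurements with the following properties, for every $r>0$.*

1. *If some scheme with $m$ measurements achieves error $r$ on $K$, then the Gaussian scheme achieves error $(1+\epsilon)r$ on $K$ with probability $1-e^{-m}$.*
2. *If $K$ is convex, $x\in K$, and some scheme with $m$ measurements achieves error $r$ on $K\cap B(x,1200r)$, then the Gaussian scheme recovers $x$ to within $(1+\epsilon)r$ with probability at least $1-e^{-m}$.*

*Proof.* We obtain error $(1+O(\epsilon))r$ for $\epsilon\le1/2$, which suffices. Split the rows into independent Gaussian matrices $G_1,G_2,G_3$. We choose constants so that each of the four random steps below fails with probability at most $e^{-m}/4$.

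*Coarse estimate.* Take $b=2$ and a sufficiently large $N=O_q(m)$. In case 1, Lemma 3 shows that $x$ is $8r$-simple. In case 2, apply Lemma 3 to the convex set $K\cap B(x,1200r)$ to get the required packing bound at $t=8r$. For $t>8r$, contraction towards $x$ by the factor $8r/t$ maps a $t$-separated subset of $K\cap B(x,2t)$ to an $8r$-separated subset of $K\cap B(x,16r)$. So $x$ is again $8r$-simple. By (4), $G_1x$ yields a point $x_1$ with $\Delta=\|x-x_1\|\le128r$.

*Localization.* Compute $R=2\|G_2x-G_2x_1\|$. With $O(m)$ rows, (1) gives $\Delta\le R\le4\Delta$. If $R=0$, output $x_1$. Otherwise choose a ball $B$ with rational centre and radius such that $B(x_1,R)\subseteq B\subseteq B(x_1,2R)$. Then $x\in B\subseteq B(x,1200r)$, and the radius of $B$ is at most $1024r$. Let $F\subseteq K\cap B$ be a finite net of $K\cap B$ whose mesh is $\epsilon/1024$ times that radius. Some $z\in F$ is within $\epsilon r$ of $x$.

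*Candidates.* Choose $\delta$, with $\log(1/\delta)=O_q(\log(2/\epsilon))$, so that Lemma 2 gives $r'\le(1+\epsilon)r$ for measures on balls of radius $1200r$. Put $\gamma=\delta^{2m}/4$. Let $r^*$ be the least radius such that every probability measure on $F$ gives mass at least $\gamma$ to some ball of that radius. This number is determined without knowing $r$, and Lemma 2 shows that $r^*\le(1+\epsilon)r$.

Balls cut out only finitely many subsets of $F$. By the minimax theorem, there is therefore a distribution on centres under which each point of $F$ is within $r^*$ of the centre with probability at least $\gamma$. Draw $\lceil(m+2)/\gamma\rceil$ centres from it. Except with probability $e^{-m-2}$, one of them is within $r^*$ of $z$, and hence within $(1+2\epsilon)r$ of $x$.

*Selection.* Output the centre $c$ that minimizes $\|G_3c-G_3x\|$. There are $\exp(O_q(m\log(2/\epsilon)))$ centres. By (1), the stated number of rows preserves all their distances to $x$ within a factor $1\pm\epsilon$. □

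If we give up a constant factor in the error, almost no extra measurements are needed.

**Theorem 2.** *Let $0<\epsilon\le1/10$. Suppose a scheme with $m$ measurements achieves error $r>0$ with probability $1-\epsilon$ on a $q$-convex class $K$. Then $\lceil(1+4\epsilon)m\rceil$ Gaussian measurements achieve error $\exp(O_q(\epsilon^{-2}))\,r$ on $K$ with probability $1-2\epsilon$.*

*Proof.* Put $m'=\lceil(1+4\epsilon)m\rceil$ and $b=(2/\delta_0)^{1/\epsilon}$. By Lemma 3, every point is $8r$-simple with
$$N=\frac{1+\epsilon}{1-\epsilon}\,m\log b\le(1-\epsilon)m'\log b.$$
Apply Lemma 4 with $A=\epsilon^{-1/2}\le b/2$ and $i_0=\lceil4/\epsilon\rceil$. The first term of (3) is at most $\epsilon$ by Markov's inequality. In the sum,
$$e^{N(i+1)}(2Ab^{1-i})^{m'}\le b^{-m'(\epsilon i-3)}\le b^{-1}2^{-(i-i_0)},$$
so the sum is at most $4/b\le\epsilon$. The error is at most $8b^{i_0}r$. □

Define the *local entropy radius* $\rho_N(K)$ as the infimum of those $r$ for which every point of $K$ is $r$-simple, with $b=2$. Lemma 3 and (4) give the following at once.

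**Corollary 1.** *There is a constant $C_q$ such that, for every $q$-convex class $K$ and every $m$,*
$$\mathrm{opt}_m(K)\ge\tfrac18\,\rho_{C_qm}(K)\qquad\text{and}\qquad\mathrm{opt}_{20m}(K)\le16\,\rho_m(K).$$

For most familiar classes, $\rho_N$ has the order of the ordinary entropy numbers. Let $\pi_N$ be the infimum of those $t$ for which every $t$-separated subset of $K$ has at most $e^N$ points. Clearly $\rho_N\le\pi_N$. The counting step in Lemma 4 gives $\pi_{N'+N}\le\max(\rho_N,\pi_{N'}/2)$, and hence
$$\pi_{jN}\le\max(\rho_N,\,2^{1-j}\pi_N).$$
If $\pi_{2N}\ge c\,\pi_N$ throughout the range of interest, a large constant $j$ gives $\rho_N=\Theta(\pi_N)$. Every two-sided entropy estimate of polynomial type for a $q$-convex class therefore determines the order of $\mathrm{opt}_m$.

## 4 Compressible Signals

The classes $K_s$ need not be $q$-convex for any $q$, and Corollary 1 can fail for them. The $k$-support class has local entropy of order $k\log(n/k)$, yet $2k$ exact measurements determine its members. This section finds the optimal error for all $s$. Throughout, $\lambda=\log(en/M)\ge1$.

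### 4.1 The Lower Bound

**Lemma 5** (Finite superposition)**.** *For every $0<\epsilon<1$ there is $c_\epsilon>0$ such that, whenever $m\le c_\epsilon M$ and $M\le n$, every $s$ satisfies $\mathrm{opt}_m(K_s)\ge(1-\epsilon)\Phi_M(s)$.*

*Proof.* We may rescale so that $\Phi_M(s)=1$. Then $K_s$ contains
$$K^\circ=\{x:\ |\mathrm{supp}\,x|\le M,\ \ \sigma_k(x)\le e^{-k\lambda/M}\text{ for }0\le k\le M\}.$$
We show that no scheme achieves error $1-\epsilon$ on $K^\circ$. Implied constants in this proof may depend on $\epsilon$.

*The hard signals.* Put
$$\eta=\frac\epsilon{14},\quad h=\max\Big(1,\Big\lfloor\frac{\eta M}\lambda\Big\rfloor\Big),\quad w=\Big\lfloor\frac nh\Big\rfloor,\quad J=\Big\lfloor\frac M{2h}\Big\rfloor,\quad\delta=\eta e^{-2h\lambda/M},\quad\beta=\frac{\eta\,\delta^Je^{-\lambda}}{J\sqrt h}.$$
These parameters satisfy
$$M/4\le Jh\le M/2,\qquad J\le\lambda/\eta,\qquad\log(2w)\ge\lambda/2,\qquad\log\frac1{h\beta^2}=O(\lambda).\tag{5}$$

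Take $h$ disjoint blocks of $w$ coordinates. Let $P_0,\ldots,P_{J-1}$ be independent unit vectors, each with one entry $\pm1/\sqrt h$ in every block, at a uniform position and with a uniform sign. Independently choose $J$ uniform *noise positions* in each block, with replacement, and call this collection $\Pi$. Form $Z$ by adding $\beta U_l$ at the $l$th noise position, for $l=1,\ldots,Jh$, where the $U_l$ are independent and uniform on $[-1,1]$. For $0\le j<J$ set
$$X_j=\sum_{i=j}^{J-1}\delta^{i-j}P_i+\delta^{-j}Z .$$

The last term has norm at most $\eta e^{-\lambda}$, so $\|X_j-P_j\|\le3\eta$. We claim that $(1-4\eta)X_j\in K^\circ$. Its support has size at most $M$. For $k<h$, its norm is at most $1-\eta\le e^{-k\lambda/M}$. For $ih\le k<(i+1)h$ with $i\ge1$ and $k\le M$, removing the first $i$ terms of the sum (or all of them, if there are fewer) shows that
$$\sigma_k(X_j)\le2\delta^i+\eta e^{-\lambda}\le3\eta e^{-k\lambda/M}.$$
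This proves the claim. Moreover, an estimate of $(1-4\eta)X_j$ with error $1-\epsilon$ is within $1-\epsilon/2$ of $P_j$.

*Balls have small mass.* We next show that, for every point $c$,
$$\Pr[\|P_j-c\|\le1-\epsilon/2]\le\exp(-\Omega(h\log2w)).\tag{6}$$
The event is empty if $c=0$. Otherwise it implies $\langle P_j,u\rangle\ge a$, where $u=c/\|c\|$ and $a=\sqrt{\epsilon/2}$. Hoeffding's inequality for the signs bounds its probability by $e^{-a^2h/2}$. This proves (6) when $w$ is bounded in terms of $\epsilon$.

For larger $w$, call a coordinate $i$ large if $|u_i|>a/(2\sqrt h)$. There are at most $4h/a^2$ large coordinates, and the others contribute at most $a/2$ to the inner product. By Cauchy–Schwarz, $P_j$ must then hit at least $a^2h/4$ large coordinates. The expected number of hits is at most $4h/(a^2w)$, so the Chernoff bound gives probability at most $(16e/(a^4w))^{a^2h/4}$. This proves (6).

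*The measurements reveal little.* Fix a matrix $T$ with columns $t_i\in\mathbb R^m$, and write $\mathbf P=(P_0,\ldots,P_{J-1})$. We prove that
$$I(\mathbf P;TX_0\mid\Pi)=O\big(m\log(M/m)\log2w\big).\tag{7}$$

Let $L$ be the $m\times Jh$ matrix of the columns of $T$ at the noise positions. Let $\kappa_i=\min\{\|v\|^2:Lv=t_i\}$, with value $\infty$ if there is no solution. If $t_i$ is appended to $L$, its leverage score is $\ell_i=\kappa_i/(1+\kappa_i)$, read as $1$ when $\kappa_i=\infty$.

Take a fresh uniform position $i$ in one block. Deleting one of that block's noise columns from $L$ can only increase $\ell_i$, and the fresh column is then distributed as a replacement for the deleted one. So $\mathsf E\ell_i$ is at most the expected leverage score, within $L$, of a noise column of that block. The leverage scores of $L$ sum to its rank, which is at most $m$. By symmetry among the $J$ noise columns of each block,
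$$\sum_{\text{blocks}}\mathsf E\,\ell_i\le m/J.\tag{8}$$

Call one of the $Jh$ non-zero entries of $\mathbf P$ *exposed* if its position has $\kappa_i>1$. By (8), the expected number of exposed entries is at most $2m$. Let $V$ record which entries are exposed, together with their positions and signs. Then
$$H(V\mid\Pi)\le2m\log\frac{eJh}{2m}+2m\log2w.\tag{9}$$

Condition on $(V,\Pi)$ and subtract the contribution of the exposed entries from $TX_0$. What remains lies in the range of $L$, whose dimension is some $d\le m$. Applying $(LL^{\top})^{-1/2}$ on this range turns it into $W+\beta OU$. Here $O$ is a $d\times Jh$ matrix with orthonormal rows, and $W$ is the contribution of the unexposed entries. Their signs are independent, and $\kappa_i\le2\ell_i$ at their positions. Hence (8) gives
$$\mathsf E\|W\|^2\le\sum_j\frac{\delta^{2j}}h\cdot\frac{2m}J\le\frac{4m}{Jh}.$$

By the Cauchy–Binet formula, $O$ has a $d\times d$ minor of absolute value at least $(eJh/d)^{-d/2}$. Conditioning on the coordinates of $U$ outside this minor shows that the differential entropy of $\beta OU$ is at least $d\log(2\beta)-\frac d2\log(eJh/d)$. We bound the entropy of $W+\beta OU$ by that of a normal vector with the same second moment. The conditional mutual information is therefore at most
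$$\frac d2\log\frac{5eJh}d+\frac d2\log\Big(1+\frac{\mathsf E[\|W\|^2\mid V,\Pi]}{d\beta^2}\Big),$$
and it is zero if $d=0$. Both terms increase with $d$ for $d\le m$. Replace $d$ by $m$, average using Jensen's inequality, and apply (5). The result is $O(m\log(M/m)+m\lambda)$. Adding (9) proves (7).

*Conclusion.* By the chain rule, and because $\Pi$ is independent of $\mathbf P$,
$$I(\mathbf P;TX_0\mid\Pi)=\sum_jI(P_j;TX_j\mid\Pi)\ge\sum_jI(P_j;TX_j).$$
Choose $j$ uniformly. By (2), (5), (6) and (7), every fixed pair $(T,D)$ recovers $(1-4\eta)X_j$ to within $1-\epsilon$ with probability at most
$$O\Big(\frac mM\log\frac Mm+\frac1{h\log2w}\Big).$$
Since $h\log2w\ge\eta M/4$ and $M\ge1/c_\epsilon$, this is below $1/2$ when $c_\epsilon$ is small. Averaging over $(T,D)$ completes the proof. □

### 4.2 The Transform Matrix and Reconstruction

We hash the coordinates into groups and measure each group separately. Let $c_0$ be a large absolute constant, fixed in the proof of Lemma 7. Consider one group, with at most $c_0^2e^{6\lambda}$ coordinates. Given an integer $1\le d\le\lceil\lambda\rceil$, put
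$$k_{\max}=c_0\min(d,\lambda^{2/3}),\qquad W=\lceil(c_0d)^{10}\rceil,\qquad Q=\lceil100e^{\lambda/d}\rceil,\qquad R=c_1d,$$
where $c_1$ is an integer constant much larger than $c_0$. Assign each coordinate $i$ a uniform *cell* $c(i)\in[W]$ and a uniform sign $\xi_i$. Let $Cx\in\mathbb R^W$ list the sums of $\xi_ix_i$ over the cells. The matrix for the group has three pieces of $R$ rows each, and all random choices are independent.

- **Amplitude rows.** These measure $GCx$, for a Gaussian matrix $G$.
- **Symbol rows.** Row $t$ uses a random function $h_t$ from coordinates to $[Q]$ and standard normal variables $\gamma_t(w,a)$ for $w\in[W]$, $a\in[Q]$. It measures $y_t=\sum_i\xi_ix_i\,\gamma_t(c(i),h_t(i))$.
- **Checking rows.** These measure $G'x$, for a Gaussian matrix $G'$.

**Decoding Procedure.** For every set $E$ of at most $k_{\max}$ non-empty cells, form a candidate as follows.

1. Fit amplitudes $(\hat v_w)_{w\in E}$ to the amplitude rows by least squares.
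2. For each $t$, find by exhaustive search the symbols $(a_{t,w})\in[Q]^E$ that minimize $|y_t-\sum_{w\in E}\hat v_w\gamma_t(w,a_{t,w})|$.
3. In each cell $w\in E$, choose the coordinate $i$ for which $h_t(i)=a_{t,w}$ most often, and give it the value $\xi_i\hat v_w$.

Output the candidate $z$ that minimizes $\|G'z-G'x\|$.

**Lemma 6** (One group)**.** *The procedure takes time $e^{O(\lambda)}$ and outputs at most $k_{\max}$ non-zero entries. For every $x$ and every set $S$ of $\nu\le k_{\max}$ coordinates, its error is at most*
$$\exp\big(O((\nu+1)\lambda/d)\big)\,\|x_{S^c}\|,$$
*except with probability $1/(c_0^2d^4)$.*

*Proof.* Since $d\le2\lambda$, both $(W+1)^{k_{\max}}$ and $Q^{k_{\max}}$ are $e^{O(\lambda)}$. This bounds the running time and the number of candidates.

Put $\sigma=\|x_{S^c}\|$. The variable $\|Cx_{S^c}\|^2$ has mean $\sigma^2$ and variance at most $2\sigma^4/W$. So, except with probability $(k_{\max}^2+2)/W$, it is at most $2\sigma^2$ and the elements of $S$ lie in distinct cells. Condition on such cells and signs, and consider the guess $E=c(S)$.

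Except with probability $e^{-\Omega(R)}$, the columns of $G$ indexed by $E$ have least singular value at least $1/2$, and $\|GCx_{S^c}\|\le2\sqrt2\,\sigma$. Then $\hat v$ is within $6\sigma$ of $(\xi_ix_i)_{i\in S}$. Condition on such a $G$. The symbol rows remain independent.

Call a cell of $E$ *large* if $|\hat v_w|>\theta$, where $\theta=16000\,Q^\nu\sigma$. In one symbol row, the contribution of $S^c$ has second moment
$$(1-1/Q)\sigma^2+\|Cx_{S^c}\|^2/Q\le2\sigma^2.$$
The residual of the true symbols therefore has root mean square at most $8\sigma$, and it is at most $80\sigma$ with probability at least $0.99$. In that case the fitted value of the minimizer is within $160\sigma$ of the fitted value of the true symbols.

For an assignment that is wrong in a large cell, the difference between these two fitted values is a centred normal variable with standard deviation greater than $\theta$. It lies in $[-160\sigma,160\sigma]$ with probability at most $0.01Q^{-\nu}$; this also holds if $\sigma=0$. There are $Q^\nu$ assignments. Thus each row gives the correct symbols in all large cells with probability at least $0.98$, and at least $3R/4$ rows do so except with probability $e^{-\Omega(R)}$.

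Two given coordinates have equal symbols in at least $R/2$ rows with probability at most $2^RQ^{-R/2}\le5^{-R}e^{-c_1\lambda/2}$. A union bound excludes this for all pairs, except with probability $e^{-\Omega(R)}$. Step 3 then chooses the correct coordinate in every large cell. The candidate consequently has error at most
$$7\sigma+\sqrt{2\nu}\,\theta=\exp\big(O((\nu+1)\lambda/d)\big)\,\sigma.$$

Finally, apply (1) to $G'$, with a union bound over the $e^{O(\lambda)}$ candidates. Except with probability $e^{-\Omega(R)}$, the residual of this candidate is at most twice its error, and the residual of every candidate is at least $e^{-O(\lambda/d)}$ times its error. So the selection loses a factor $e^{O(\lambda/d)}$. For large $c_1$, the failure probabilities sum to at most $1/(c_0^2d^4)$. □

To repair the groups that fail, we use the following result of Gilbert, Li, Porat and Strauss [11]; see also [20]. For $1\le k\le n$ and $0<\epsilon\le1$, there is a polynomial time scheme with $O(\epsilon^{-1}k\log(en/k))$ measurements that has error at most $(1+\epsilon)\sigma_k(x)$ on each $x$ with probability at least $3/4$. We run four copies and keep all four outputs, so that one is accurate with probability at least $0.99$. We call this the *standard scheme*. For $k=0$ it takes no measurements and outputs zero.

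**Lemma 7** (All sparsities at once)**.** *There are an absolute constant $C_1$ and a polynomial time procedure that takes $O(M)$ measurements and outputs $O(1)$ vectors, with the following property. For every $x$ and every $1\le k\le M$, with probability at least $0.95$ one of the vectors has error at most $\exp(C_1(1+k\lambda/M))\,\sigma_k(x)$. The procedure does not depend on $k$.*

*Proof.* Carry out the following construction twice, once with $d=\min(M,\lceil\lambda\rceil)$ and once with $d=\min(M,\lceil\sqrt\lambda\rceil)$. Hash the coordinates independently into $g=\lceil M/d\rceil$ groups. Apply Lemma 6 to each group, and output zero on any group that is too big for it. This gives a vector $\hat x$. Then apply the standard scheme to $x-\hat x$, with sparsity $\lfloor M/\lambda\rfloor$ and $\epsilon=1$, and add each of its outputs to $\hat x$. By linearity, all the measurements can be taken in advance. There are $O(M)$ of them, and the running time is polynomial because $e^\lambda\le en$.

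For the analysis, let $S$ index the $k$ largest entries of $x$, and put $\tau=k\lambda/M$. The number $\nu_u$ of elements of $S$ in group $u$ is binomial, with mean $\mu\le\min(d,\tau d/\lambda)$. We analyse one of the two constructions.

- If $\tau\le\lambda^{2/3}$, use the first and put $\bar\nu=k_{\max}$.
- If $\tau>\lambda^{2/3}$, use the second and put $\bar\nu=(c_0/4)(\mu+\log2d)$.

In both cases $6\mu\le\bar\nu\le k_{\max}$ and $\b\nu=\Omega(c_0\log2d)$.

Say that group $u$ *fails* if it is too big, if $\nu_u>\bar\nu$, or if the bound of Lemma 6 fails for its part of $S$. The first event has probability at most $1/(c_0^2d^4)$ by Markov's inequality, and Lemma 6 gives the same bound for the third. For $t\ge6\mu$ we have $\Pr[\nu_u\ge t]\le2^{-t}$. So, when $c_0$ is large,
$$\mathsf E[\nu_u\mathbf 1_{\nu_u>\bar\nu}]\le1/(c_0^2d^4).$$

Call a coordinate *damaged* if it lies in a failed group and belongs to $S\cup\mathrm{supp}\,\hat x$. The expected number of damaged coordinates is at most $7g/(c_0d^3)$. If $g=1$, this is at most $7/c_0$. If $g>1$, then $d\ge\sqrt\lambda$ and it is at most $14M/(c_0\lambda)$. For large $c_0$, at most $\lfloor M/\lambda\rfloor$ coordinates are therefore damaged, with probability at least $0.99$.

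Let $e_u$ be the squared norm of the part of $x_{S^c}$ in group $u$. The squared error of $\hat x$ on the undamaged coordinates is at most
$$\sum_u\exp\big(O((\min(\nu_u,\bar\nu)+1)\lambda/d)\big)\,e_u.\tag{10}$$
We claim that (10) has expectation at most $e^{O(1+\tau)}\sigma_k(x)^2$.

- If $g=1$, then $d=M$ and $\nu_1=k$, so the claim is immediate.
- If $g>1$ in the first construction, then $\lambda/d\le1$. The variables $\nu_u$ and $e_u$ are independent, and $\mathsf E\,e^{O(\nu_u)}\le e^{O(\mu)}\le e^{O(\tau)}$.
- If $g>1$ in the second construction, then $(\bar\nu+1)\lambda/d=O(\tau+\sqrt\lambda\log4\lambda)=O(\tau)$.

By Markov's inequality, $\sigma_{\lfloor M/\lambda\rfloor}(x-\hat x)\le e^{O(1+\tau)}\sigma_k(x)$ with probability at least $0.98$. The standard scheme then gives the stated bound. □

**Theorem 3.** *Let $1\le M\le n$ and $0<\epsilon<1$.*

1. *There is a polynomial time scheme with $O(M/\epsilon+1/\epsilon^2)$ measurements whose output satisfies, for each $x\in\mathbb R^n$ with probability at least $0.9$,*
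$$\|x-\hat x\|\le(1+\epsilon)\min_{0\le k\le M}(en/M)^{k/M}\sigma_k(x).$$
2. *For every $s$ and every $m\le c_\epsilon M$, we have $\mathrm{opt}_m(K_s)\ge(1-\epsilon)\Phi_M(s)$.*

*Consequently, for each $m$, one polynomial time scheme with $O_\epsilon(m)$ measurements achieves error $(1+\epsilon)\,\mathrm{opt}_m(K_s)$ on every class $K_s$.*

*Proof.* Part 2 is Lemma 5. For part 1, take $C_1$ to be an integer and put $M'=2C_1M$. If $M'\ge n$, measure every coordinate. Otherwise run Lemma 7 with $M'$ in place of $M$, and also run the standard scheme with sparsity $\lfloor M'/\lambda\rfloor$ and accuracy $\epsilon/3$.

Let $k$ attain the minimum. If $k\lambda/M\ge2C_1$, Lemma 7 gives error at most
$$\exp(C_1+k\lambda/2M)\,\sigma_k(x)\le e^{k\lambda/M}\sigma_k(x).$$
Otherwise $k\le\lfloor M'/\lambda\rfloor$, and the standard scheme gives error at most $(1+\epsilon/3)\sigma_k(x)$. By (1), a further $O(\epsilon^{-2})$ Gaussian rows select among the $O(1)$ outputs with probability at least $0.99$, losing a factor of at most $1+\epsilon/3$.

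For the last statement, note that $\Phi_M(\sigma(x))\le\Phi_M(s)$ for $x\in K_s$. Apply both parts with $\epsilon/3$ in place of $\epsilon$ and with $M=\lceil m/c_{\epsilon/3}\rceil$. If this $M$ exceeds $n$, measure every coordinate. □

Evaluating the minimum gives the following examples.

**Corollary 2.** *In each case below, the stated error is achieved in polynomial time with $O(M)$ measurements. For a small absolute constant $c>0$, no scheme with $cM$ measurements improves it by more than a constant factor.*

- *Power-law decay: if $s_k=(k+1)^{1/2-1/p}$ with $0<p<2$, the error is $\Theta_p\big(\min(1,\log(en/M)/M)^{1/p-1/2}\big)$.*
- *Exponential decay: if $s_k=e^{-\alpha k}$, the error is $\Theta\big(\min(1,(en/M)e^{-\alpha M})\big)$.*

In particular, the logarithmic factor in the original bounds for $p$-compressible signals remains necessary when failure is allowed and the measurements are exact.

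## 5 Concluding Remarks

We have determined the number of randomized linear measurements needed on every $q$-convex class and every compressibility class, up to a constant factor in that number and a factor $1+\epsilon$ in the error.

Lemmas 1–3 use no special property of the Euclidean norm, so their lower bounds hold for every norm. For example, applying Lemma 3 to the coordinate vectors shows that $\Omega(\log n)$ measurements are needed to recover the $\ell_1$ ball to error $1/16$ in $\ell_\infty$. The bound in [18] is $\Omega(\sqrt{\log n})$, although this particular improvement could also be obtained by the method of [6].

Several questions remain.

- The decoder of Theorem 1 is not efficient for general $K$. That of Theorem 3 runs in polynomial time but not in sublinear time.
- Our lower bounds require the measurements to be chosen in advance. Adaptive measurements can do better [15], and we do not know the corresponding characterization.
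- Theorem 3 concerns classes defined by bounds on $\sigma_k$. We have not shown that the same formula holds for every class defined by bounds on the individual sorted coefficients.
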